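# The exact rate and step-size threshold of the implicit midpoint rule for nonexpansive mappings in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary iteration schemes that introduce one new value of a nonexpansive mapping $T$ per step, explicitly or implicitly, and combine these values with fixed, geometrically decaying weights. Suppose that the weights are nonnegative and that two consecutive ones are positive. We prove that the worst-case residual, over all Banach spaces and all closed convex domains of diameter at most one, is asymptotic to $\sqrt{2\mu^3/(\pi vn)}$. Here $\mu$ is the mean of the weight distribution and $v$ is the largest mean square difference of two random variables with that distribution. This gives the exact asymptotic constants of the implicit midpoint rule and the Krasnoselskii–Mann iteration with constant parameters. For the equation $m'=Tm-m$ the constant is $\sqrt6/\pi^{3/2}$. We also prove that a single negative weight permits an unbounded orbit for a nonexpansive mapping of $\ell_\infty$ that has a fixed point. The midpoint rule is asymptotically fastest at step size $2$. For every larger step size, it has an attracting periodic orbit for a strict contraction of some finite-dimensional uniformly smooth space.

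**Keywords:** Implicit midpoint rule, nonexpansive mapping, Krasnoselskii–Mann iteration, asymptotic regularity, optimal transport.

**2020 MSC:** 47H09, 47J26, 65J15, 65L20.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Banach space $E$. A mapping $T:K\to K$ is *nonexpansive* if its Lipschitz constant is at most one. We write $F(T)$ for its fixed point set and call $\|x-Tx\|$ the *residual* of $x$.

In 1976, Ishikawa [12] proved that, for bounded $K$, the residuals of the Krasnoselskii–Mann iteration
$$x_{n+1}=(1-\alpha)x_n+\alpha Tx_n,\qquad 0<\alpha<1,\tag{1.1}$$
tend to zero. In 1996, Baillon and Bruck [3] found the rate. Their estimate was extended to variable parameters by Cominetti, Soto and Vaisman [8], and its sharpness was studied by Bravo and Cominetti [5].

**Theorem 1.1** ([3, 5, 8]). *If $\operatorname{diam}K\le1$, then (1.1) satisfies*
$$\|x_n-Tx_n\|\le\frac1{\sqrt{\pi\alpha(1-\alpha)n}}.$$
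*The factor $1/\sqrt\pi$ cannot be lowered simultaneously for all $\alpha$ and $n$.*

The sharpness is obtained by letting $\alpha\to1$. For fixed $\alpha$, the shift on $\ell_1$ gives an asymptotic lower bound that is smaller by a factor $\sqrt2$. Bravo and Cominetti expressed the worst case at each $n$ through a recursive family of optimal transport problems, which they also studied numerically. This method was developed further in [4, 6, 9]. To our knowledge, the asymptotic value of the worst case has not been determined for any $\alpha$.

In 2014, Alghamdi et al. [2] introduced the implicit midpoint rule for nonexpansive mappings. With a constant parameter, it reads
$$x_{n+1}=(1-\gamma)x_n+\gamma T\Big(\frac{x_n+x_{n+1}}2\Big).\tag{1.2}$$
Xu et al. [18] and Yao et al. [19] added a contraction $Q$ and obtained strong convergence in Hilbert spaces for schemes of the form
$$x_{n+1}=\lambda_nQ(x_n)+\beta_nx_n+\gamma_nT\Big(\frac{x_n+x_{n+1}}2\Big),\qquad\lambda_n+\beta_n+\gamma_n=1.\tag{1.3}$$
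Luo et al. [15] and Aibinu et al. [1] extended these results to uniformly smooth spaces. The authors of [1] asked how much of the Hilbert space theory survives in general Banach spaces, and which implicit scheme is fastest. They approached the second question through numerical examples.

With $m_n=(x_n+x_{n+1})/2$, the rule (1.2) becomes
$$x_{n+1}-x_n=h\,(Tm_n-m_n),\qquad h=\frac{2\gamma}{2-\gamma}.\tag{1.4}$$
Thus $\gamma\in(0,2)$ corresponds to an arbitrary step size $h>0$. If $T$ acts on a whole Hilbert space and $p\in F(T)$, then
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-h\|m_n-Tm_n\|^2,$$
so the residuals tend to zero for every $h$. The papers above take $\gamma\le1$, that is, $h\le2$. This is Kraaijevanger's bound [13] for contractivity of a single step in arbitrary norms, but loss of contractivity need not destroy convergence. Step-size conditions necessary for boundedness were found in [10, 11] for the much larger class of mappings with $\|Tx\|\le\|x\|$, whose values at different points are unrelated.

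We therefore consider the following constant-parameter forms of the two questions in [1].

**Problem 1.2.** Which stationary schemes, and which step sizes in (1.4), work for all nonexpansive mappings in all Banach spaces?

**Problem 1.3.** What is the exact worst-case rate of such a scheme, and which scheme is fastest?

We solve both problems for the schemes of Definition 2.1, the second under the assumption that two consecutive weights are positive. Theorem 3.1 gives the exact asymptotic rate. Theorem 3.3 characterizes the schemes that work. Theorem 3.4 shows that the threshold $h=2$ is already sharp among finite-dimensional uniformly smooth spaces, also for (1.3). In Section 4 we find the best parameters in (1.1) and (1.2), and show that the midpoint rule with $h=2$ is the fastest second-order scheme covered by Theorem 3.1.

The use of couplings for upper bounds, and of a metric on the indices for lower bounds, comes from [3, 5, 8]. The antithetic coupling below is a relative of the nested transports in [4, 5]. Our new ingredient is a family of explicit barriers that bound the transport recursion from both sides and also apply to signed weights.

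## 2. Preliminaries

**Definition 2.1.** A *scheme* is a real sequence $g=(g_r)_{r\ge0}$ that decays at least geometrically and satisfies
$$\sum_rg_r=1,\qquad|g_0|<1,\qquad\mu:=\sum_r rg_r>0.$$
Given a nonexpansive $T:E\to E$ and bounded starting values $(y_l)_{l<0}$, the corresponding *orbit* is defined by
$$m_n=\sum_{r\ge0}g_ry_{n-r},\qquad y_n=Tm_n\qquad(n\ge0).\tag{2.1}$$
If $g\ge0$, we also allow $T:K\to K$ with starting values in $K$.

The orbit is well defined by the contraction principle. The iteration (1.1) is the scheme
$$g_0=0,\qquad g_r=\alpha(1-\alpha)^{r-1}\quad(r\ge1),$$
with $m_n=x_n$. The rule (1.2), for $0<\gamma<2$, is the scheme
$$g_0=\frac\gamma2,\qquad g_r=\gamma\Big(1-\frac\gamma2\Big)(1-\gamma)^{r-1}\quad(r\ge1),\tag{2.2}$$
with $x_n=\gamma\sum_{r\ge1}(1-\gamma)^{r-1}y_{n-r}$. In both cases the starting values enter only through $x_0$, and every $x_0$ arises from constant starting values.

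If $g\ge0$, let $\xi$ be a random variable with $\mathbb P(\xi=r)=g_r$, so that $m_n=\mathbb Ey_{n-\xi}$. The same formula, with real indices and a standard exponential $\xi$, describes the solutions of $m'=Tm-m$ in $K$. We call this case the *flow*; it has $\mu=1$. The index set is denoted by $\mathbb T$, so $\mathbb T=\mathbb Z$ for schemes and $\mathbb T=\mathbb R$ for the flow.

For a nonnegative scheme or the flow, put
$$R_n=\sup\|m_n-Tm_n\|.$$
The supremum is over all Banach spaces, all $K$ with $\operatorname{diam}K\le1$, all nonexpansive $T:K\to K$, and all orbits.

A *coupling* is a pair $(\xi,\xi')$ of random variables, each with the law of $\xi$. We write $\zeta=\xi+\xi'$ and fix $a>0$ such that $\mathbb Ee^{a\zeta}$ is bounded over all couplings. Let
$$v=\max\mathbb E(\xi-\xi')^2.$$
By the Fréchet–Hoeffding theorem [17], the maximum is attained by the *antithetic* coupling $(q(V),q(1-V))$, where $q$ is the quantile function of $\xi$ and $V$ is uniform on $(0,1)$. For integer-valued $\xi$ this gives
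$$v=2\,\mathbb E\xi^2-2\sum_{i,j\ge0}\big(\mathbb P(\xi>i)+\mathbb P(\xi>j)-1\big)_+.\tag{2.3}$$
In all cases $2\operatorname{Var}\xi\le v\le4\operatorname{Var}\xi$.

For a real function $f$ on $\mathbb T$, put $Gf(n)=\sum_rg_rf(n-r)$, or $Gf(n)=\mathbb Ef(n-\xi)$ for the flow. If an extra point $*$ is adjoined to $\mathbb T$, put $Gf(*)=f(*)$.

**Lemma 2.2** (Kantorovich–Rubinstein, see [16]). *For probability measures $\pi,\pi'$ on a compact metric space $(X,d)$, the minimum of $\mathbb E\,d(Z,Z')$ over $Z\sim\pi$, $Z'\sim\pi'$ equals the maximum of $\int f\,d\pi'-\int f\,d\pi$ over $1$-Lipschitz functions $f$.*

**Lemma 2.3** (cf. [5]). *Let $d$ be a pseudometric on $X=\mathbb T$ or $X=\mathbb T\cup\{*\}$. Let $\mathcal F$ be a family of $1$-Lipschitz functions, uniformly bounded at $*$ and on each half-line $\{l\le n\}$. In $\ell_\infty(\mathcal F)$, put*
$$y_l=(f(l))_{f\in\mathcal F},\qquad m_l=(Gf(l))_{f\in\mathcal F}.$$
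*Suppose that $X_0\subset X$ and*
$$\sup_{f\in\mathcal F}|Gf(j)-Gf(i)|\ge d(i,j)\qquad(i,j\in X_0).\tag{2.4}$$
*Then there is a nonexpansive $T$ on $\ell_\infty(\mathcal F)$ with $Tm_l=y_l$ for $l\in X_0$. If the functions in $\mathcal F$ take values in $[0,1]$, then $T$ can be chosen with values in $[0,1]^{\mathcal F}$.*

*Proof.* On $X_0$ we have $\|y_i-y_j\|\le d(i,j)\le\|m_i-m_j\|$. Hence $m_l\mapsto y_l$ is well defined and nonexpansive. Extend each coordinate by McShane's formula, and truncate to $[0,1]$ if required. $\square$

**Lemma 2.4.** *Consider the flow, or a nonnegative scheme with two consecutive positive weights. Let $0<v_1<v$. There are $L\ge1$ and $b>0$ such that, for every positive $k\in\mathbb T$, some coupling satisfies $\xi'\le\xi+k$ and the following:*

(i) *if $k\ge L$, then $\mathbb E(\xi-\xi')^2\ge v_1$;*

(ii) *if $k<L$, then $\mathbb E(\xi-\xi')^2\ge bk$ and $\mathbb E[e^{a\zeta};\,\xi'<\xi+k]\le k/b$.*

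*Proof.* For (i), start from the antithetic coupling and replace $\xi'$ by $\xi$ on the event $\max(\xi,\xi')>L$. The antithetic coupling is exchangeable, so the marginals are preserved. The new coupling has $|\xi-\xi'|\le L$, and its mean square difference tends to $v$ as $L\to\infty$.

For (ii), first consider a scheme with $g_r,g_{r+1}>0$. Give mass $\min(g_r,g_{r+1})$ to each of $(r,r+1)$ and $(r+1,r)$, and put the remaining mass on the diagonal. Since $1\le k<L$, both bounds hold.

For the flow, put $\xi=\xi'-k$ if $\xi'\ge k$. Otherwise let $\xi$ be an independent exponential variable. The latter event has probability $1-e^{-k}$, which is comparable to $k$ for $k<L$, and both bounds follow. $\square$

Put $\tau(l)=2\sqrt{\max(l,0)}$. For $1\le i<j$ and a coupling, write
$$i'=i-\xi,\quad j'=j-\xi',\quad u=\tau(j)-\tau(i),\quad u'=\tau(j')-\tau(i'),\quad\Delta=u'-u.$$

**Lemma 2.5.** *We have $|\Delta|\le2\zeta/\sqrt i$. For fixed $U>0$, uniformly in $j$ and in the coupling,*
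$$\mathbb E\Delta\ge\frac{\mu\min(u,U)}{2i}-O(i^{-3/2}).$$
*If $u\le U$, then*
$$\mathbb E\Delta=\frac{\mu u}{2i}+O(i^{-3/2}),\qquad\mathbb E\Delta^2=\frac{\mathbb E(\xi-\xi')^2}i+O(i^{-3/2}).$$

*Proof.* For all $r\ge0$,
$$0\le\tau(i)-\tau(i-r)\le\frac{2r}{\sqrt i},\qquad\tau(i)-\tau(i-r)=\frac r{\sqrt i}+O(r^2i^{-3/2}).$$
The expansion follows from Taylor's formula if $r\le i/2$, and from the first bound otherwise. Hence
$$\Delta=\frac{\xi}{\sqrt i}-\frac{\xi'}{\sqrt j}+O(\zeta^2i^{-3/2}).$$
It remains to note that $i^{-1/2}-j^{-1/2}=u/(2i+u\sqrt i)$, which increases with $u$. $\square$

## 3. Main results

**Theorem 3.1.** *For the flow, and for every nonnegative scheme with two consecutive positive weights,*
$$\lim_{n\to\infty}\sqrt n\,R_n=\sqrt{\frac{2\mu^3}{\pi v}}.$$

*Proof.* Put
$$c_*=\Big(\int_0^\infty e^{-\mu u^2/(2v)}\,du\Big)^{-1}=\sqrt{\frac{2\mu}{\pi v}}.$$
We must show that the limit is $\mu c_*$.

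**Step 1: An upper barrier.** Fix $c>c_*$. Choose $v_1<v$ and $\eta>0$ such that
$$\psi(u)=c\int_0^u\exp\Big(-\frac{\mu t^2}{2v_1}-\eta t\Big)dt$$
reaches the value $1$ at some finite $U$. On $[0,\infty)$, the function $\psi$ and its first three derivatives are bounded, and $\psi''=-(\mu u/v_1+\eta)\psi'$.

Consider a pair $i<j$ with $u\le U$. Put $k=j-i$ and $\bar k=\min(k,1)$. Use the coupling of Lemma 2.4, so that $i'\le j'$. Let
$$A=\{i'<j'\},\qquad B=\{\zeta\le\sqrt i\}.$$
We claim that there are $\varepsilon,C>0$ and $i_0\ge4$ such that, for $i\ge i_0$,
$$\mathbb E[\psi(u');B]\le\psi(u)-\frac{2\varepsilon\bar k}i,\qquad\mathbb P(A\setminus B)\le\frac{\varepsilon\bar k}i,\qquad\mathbb E[\xi\psi(u')]\le C\bar k.\tag{3.1}$$

The last two inequalities follow from the exponential moment bound if $k\ge L$. If $k<L$, they follow from Lemma 2.4(ii), since $u'=0$ outside $A$.

We prove the first inequality. If $k\ge L$, Taylor's formula and Lemma 2.5 give
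$$\begin{aligned}\mathbb E\psi(u')-\psi(u)&=\frac{\mu u\psi'(u)+\mathbb E(\xi-\xi')^2\,\psi''(u)}{2i}+O(i^{-3/2})\\&\le-\frac{v_1\eta\,\psi'(U)}{2i}+O(i^{-3/2}).\end{aligned}$$
This suffices because $\psi(u')\ge0$.

If $k<L$, put $k'=j'-i'$. Then $\mathbb Ek'=k$ and $\mathbb Ek'^2\ge k^2+bk$. On $B$,
$$u'=\frac{2k'}{\sqrt{i'}+\sqrt{j'}}=\frac{k'}{\sqrt i}\Big(1+O\Big(\frac{1+\zeta}i\Big)\Big).$$
Insert this in $\psi(t)=ct-\frac12c\eta t^2+O(t^3)$. Every error term contains the factor $k'\le(L+\zeta)\mathbf 1_A$, so Lemma 2.4(ii) yields
$$\mathbb E[\psi(u');B]=\frac{ck}{\sqrt i}-\frac{c\eta}{2i}\,\mathbb Ek'^2+O(ki^{-3/2}).$$
The same expansion holds for $\psi(u)$, with $k^2$ in place of $\mathbb Ek'^2$. The difference is at most $-c\eta bk/(2i)+O(ki^{-3/2})$. This proves (3.1).

**Step 2: The upper bound.** Choose $s\in(0,1]$ with $2sC\le\varepsilon$, and define
$$\Psi(i,j)=(1+Mi^{-s})\,\psi(\tau(j)-\tau(i))\qquad(1\le i\le j).$$
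Call a pair $i<j$ *interior* if $i\ge i_0$ and $u\le U$. Choose $M$ so large that $\Psi(i,j)\ge\bar k$ for all other pairs. This is possible because $\Psi\ge1$ when $u\ge U$, while the pairs with $i<i_0$ and $u\le U$ lie in a bounded set.

On $B$ we have $i'\ge1$ and $i'^{-s}\le i^{-s}(1+2s\xi/i)$. Thus (3.1) gives, for interior pairs,
$$\mathbb E[\Psi(i',j');B]+\mathbb P(A\setminus B)\le\Psi(i,j)-\frac{\varepsilon\bar k}i.\tag{3.2}$$

Take any orbit with $\operatorname{diam}K\le1$, and put $D(i,j)=\|y_i-y_j\|$. For $0\le i<j$ we have $D(i,j)\le\bar k$; for the flow this uses $\|m'\|\le1$. Also, for every coupling,
$$D(i,j)\le\|m_i-m_j\|\le\mathbb E\,D(i',j').\tag{3.3}$$

Fix $n$, and let $\Theta$ be the supremum of $D/\Psi$ over $1\le i<j\le n$. On this range $\Psi/\bar k$ is bounded above and below by positive constants, so $\Theta<\infty$.

Suppose that $\Theta>1$. For interior pairs, (3.2) and (3.3) give
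$$D(i,j)\le\Theta\Big(\Psi(i,j)-\frac{\varepsilon\bar k}i\Big)\le\Theta(1-\varepsilon_n)\Psi(i,j)$$
with some $\varepsilon_n>0$. For the other pairs, $D\le\Psi$. This contradicts the definition of $\Theta$. Hence $D\le\Psi$ for all $1\le i<j$.

Since $\psi(t)\le ct$, we obtain
$$\begin{aligned}\|m_n-y_n\|&\le\mathbb E\,D(n-\xi,n)\\&\le\big(1+M(n/2)^{-s}\big)\,c\,\mathbb E[\tau(n)-\tau(n-\xi)]+\mathbb P(\xi>n/2).\end{aligned}$$
The right side does not depend on the orbit and equals $(c\mu+o(1))/\sqrt n$. Letting $c\downarrow c_*$ gives $\limsup\sqrt nR_n\le\mu c_*$.

**Step 3: A lower barrier.** For $0<\delta<1$ and $u\in\mathbb R$, put
$$\kappa(u)=\min\Big\{\frac{\mu(u-\delta)_+}{v+\delta},\frac1\delta\Big\},\qquad\phi(u)=c_\delta\int_0^u\exp\Big(-\int_0^t\kappa\Big)dt,$$
where $c_\delta$ is chosen so that $\phi(\infty)=1$. By monotone convergence, $c_\delta\to c_*$ as $\delta\downarrow0$. The function $\phi$ is increasing and concave, and $\phi(u)=c_\delta u$ for $u\le\delta$. Therefore
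$$d(l,l')=\phi(|\tau(l)-\tau(l')|)$$
is a pseudometric on $\mathbb T$, bounded by $1$.

Let $\mathcal F$ consist of all $1$-Lipschitz functions with values in $[0,1]$. Every $1$-Lipschitz function differs from a member of $\mathcal F$ by a constant. We claim that (2.4) holds on $X_0=\{l\ge N\}$ for large $N$.

*Case 1: $u\le\delta/2$.* Take
$$f(l)=c_\delta\min\big\{\max\{\tau(l),\tau(j)-\delta\},\tau(j)\big\},$$
which is nondecreasing and $1$-Lipschitz. If $\xi\le\delta\sqrt i/4$, then $\tau(i-\xi)\ge\tau(j)-\delta$, and so
$$f(j-\xi)-f(i-\xi)=c_\delta\int_i^j\frac{dt}{\sqrt{t-\xi}}\ge c_\delta u\Big(1+\frac\xi{2j}\Big).$$
The complementary event has probability exponentially small in $\sqrt i$, and its contribution is nonnegative. Since $j\le2i$ for large $i$, it follows that
$$Gf(j)-Gf(i)\ge c_\delta u=d(i,j).$$

*Case 2: $u>\delta/2$.* We have $d(i',j')\ge\phi(u')$. By Lemma 2.2, applied after identifying the indices $l\le0$, it suffices to prove $\mathbb E\phi(u')\ge\phi(u)$ for every coupling.

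We have $\phi''=-\kappa\phi'$, where $\kappa$ is Lipschitz and bounded by $1/\delta$. Hence, between $u$ and $u'$,
$$|\phi''|\le\big(\kappa(u)+O(|\Delta|)\big)e^{|\Delta|/\delta}\phi'(u).$$
Using $|\Delta|\le2\zeta/\sqrt i$ and the exponential moment bound, we get for large $i$
$$\mathbb E\phi(u')-\phi(u)\ge\phi'(u)\Big(\mathbb E\Delta-\tfrac12\kappa(u)\,\mathbb E\Delta^2-O(i^{-3/2})\Big).\tag{3.4}$$

Fix $U_1>16\,\mathbb E\xi^2/(\mu\delta)$. If $\delta/2<u\le U_1$, Lemma 2.5 and the definition of $v$ bound the bracket below by
$$\frac{\mu u}{2i}\Big(1-\frac v{v+\delta}\Big)-O(i^{-3/2}).$$
If $u>U_1$, we use $\mathbb E\Delta^2\le16\,\mathbb E\xi^2/i$ and obtain the lower bound
$$\frac1i\Big(\frac{\mu U_1}2-\frac{8\,\mathbb E\xi^2}\delta\Big)-O(i^{-3/2}).$$
Both expressions are positive for large $i$, uniformly in $j$ and in the coupling. The claim follows.

**Step 4: The lower bound.** Lemma 2.3 gives a nonexpansive self-mapping of $K=[0,1]^{\mathcal F}$ for which $(m_n)_{n\ge N}$ is an orbit, with starting values $(y_l)_{l<N}$. The coordinate $f=d(\cdot,n)$ shows that
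$$\|m_n-y_n\|\ge\mathbb E\,\phi\big(\tau(n)-\tau(n-\xi)\big)=\frac{c_\delta\mu+o(1)}{\sqrt n}.$$
Shifting the index by $N$ does not change this asymptotic relation. Letting $\delta\downarrow0$ gives $\liminf\sqrt nR_n\ge\mu c_*$. $\square$

**Remark 3.2.** For schemes, the limit is unchanged if the supremum defining $R_n$ is restricted to the uniformly smooth and uniformly convex spaces $\ell_p^M$, with $M<\infty$ and $2\le p<\infty$.

Indeed, for a fixed horizon, Steps 3 and 4 need only finitely many functions, say $M$. The mapping $M^{-1/p}T$ is nonexpansive on the cube $[0,1]^M\subset\ell_p^M$. As $p\to\infty$, the diameter of the cube tends to $1$, and the finite orbit of this mapping tends to that of $T$.

We now allow weights of either sign.

**Theorem 3.3.** *For a scheme $g$, the following are equivalent.*

(i) *For every Banach space $E$ and every nonexpansive $T:E\to E$ with $F(T)\ne\emptyset$, every orbit is bounded and satisfies $\|m_{n+1}-m_n\|\to0$.*

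(ii) *All weights are nonnegative, and the differences $r-r'$ with $g_r,g_{r'}>0$ generate $\mathbb Z$.*

*In this case the residuals of these orbits tend to zero. If some weight is negative, there is a nonexpansive $T:\ell_\infty\to\ell_\infty$ with $T0=0$ and an orbit with $\|m_n\|\to\infty$.*

*Proof.*

**Step 1: Nonnegative weights.** Let $g\ge0$ and $p\in F(T)$. By induction,
$$\|m_n-p\|\le\sup_{l<0}\|y_l-p\|.$$
Thus the orbit and all $y_l$ lie in a set of finite diameter $D_0$.

Assume (ii). Starting from $(n,n+1)$, iterate (3.3) $s$ times with independent $\xi,\xi'$. Stop if the indices coincide or one becomes negative. The difference of the indices is a symmetric random walk with finite variance, irreducible on $\mathbb Z$, and hence recurrent. Therefore
$$\limsup_{n\to\infty}\|m_{n+1}-m_n\|\le D_0\,\mathbb P(\text{the walk from $1$ avoids $0$ for $s$ steps}),$$
and the right side tends to zero as $s\to\infty$. It follows that $\|m_n-y_n\|\le\sum_rg_r\|y_{n-r}-y_n\|\to0$.

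If the differences do not generate $\mathbb Z$, there is $z\ne1$ with $|z|=1$ such that $z^r$ has a common value $w$ whenever $g_r>0$. Then $m_n=z^{-n}$ is an orbit of the rotation $Tx=x/w$ of $\mathbb C$, and (i) fails.

**Step 2: A pseudometric for a negative weight.** Suppose that $g_{r_0}<0$. Fix
$$0<\varepsilon<\min\Big\{\frac12,\frac{|g_{r_0}|}{4\mu}\Big\}.$$
Choose a smooth odd function $\chi$, concave on $[0,\infty)$, with $\chi(t)=t$ on $[0,1]$ and $\chi'=\varepsilon$ on $[2,\infty)$. On $[0,\infty)$, the function $\chi(t)-\varepsilon t$ is nondecreasing and lies in $[0,2]$.

Put $\sigma(l)=\log\max(l,1)$ and define
$$d(l,l')=\chi(|\sigma(l)-\sigma(l')|),\qquad d(l,*)=1+\varepsilon\sigma(l).$$
The stated properties of $\chi$ show that $d$ is a pseudometric on $\mathbb Z\cup\{*\}$. Let $\mathcal F$ consist of the $1$-Lipschitz functions that vanish at $*$. Every $1$-Lipschitz function on $\mathbb Z$ extends to $*$ and so belongs to $\mathcal F$ up to a constant. We verify (2.4) on $\{l\ge N\}\cup\{*\}$ for large $N$.

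**Step 3: Pairs $i<j$.** Put $t=\log(j/i)$ and
$$f(l)=\tfrac12\chi\big(2\sigma(l)-\sigma(i)-\sigma(j)\big).$$
For $0\le t_1\le t_2$, concavity gives
$$\tfrac12\big(\chi(2t_2)\pm\chi(2t_1)\big)\le\chi(t_2\pm t_1).$$
Hence $f$ is $1$-Lipschitz.

Taylor's formula and the geometric decay of $g$ give
$$Gf(j)-Gf(i)=\chi(t)+\mu\chi'(t)\Big(\frac1i-\frac1j\Big)+O(i^{-2}).$$
If $t\ge1/2$, the middle term is at least $\mu\varepsilon(1-e^{-1/2})/i$. This proves (2.4) for large $i$.

If $t<1/2$, then $j<2i$. For $r\le i/10$, both $f(j-r)$ and $f(i-r)$ involve only the linear part of $\chi$, and
$$f(j-r)-f(i-r)=\log\frac{j-r}{i-r}=t+\big(r+O(r^2/i)\big)\Big(\frac1i-\frac1j\Big).$$
The terms with $r>i/10$ contribute an amount exponentially small in $i$. Since $\mu>0$ and $1/i-1/j\ge1/(2i^2)$, we again obtain $Gf(j)-Gf(i)\ge t=d(i,j)$ for large $i$.

**Step 4: Pairs $(i,*)$.** Put $f(*)=0$ and
$$f(l)=d(l,*)-\frac1{4i}\mathbf 1_{\{l=i-r_0\}}.$$
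For large $i$ and $l\ne i-r_0$, the number $t=|\sigma(l)-\sigma(i-r_0)|$ is at least $1/(2i)$. Thus $\chi(t)-\varepsilon t\ge1/(4i)$, and $f$ is $1$-Lipschitz. By the choice of $\varepsilon$,
$$Gf(i)=d(i,*)+\frac{|g_{r_0}|/4-\varepsilon\mu}{i}+O(i^{-2})\ge d(i,*)$$
for large $i$.

Only countably many functions have been used. Lemma 2.3 therefore gives a nonexpansive $T$ on $\ell_\infty$ with $T0=0$ and an orbit satisfying
$$\|m_n\|\ge1+\varepsilon\log n\qquad(n\ge N).\qquad\square$$

For the midpoint rule, $g_2<0$ exactly when $\gamma>1$. In this case the failure occurs in finite dimensions and is stable under perturbation.

**Theorem 3.4.** *Let $1<\gamma<2$, equivalently $h>2$. There are $M<\infty$, $2\le p<\infty$, and a strict contraction $T$ of $\ell_p^M$ for which (1.2) has a nonconstant, locally attracting periodic orbit $(\bar x_n)$.*

*Moreover, let $Q$ be any contraction of this space. In (1.3), take $\gamma_n=\gamma$, $\beta_n=1-\gamma-\lambda_n$, and $0\le\lambda_n\to0$. If $\sup_n\lambda_n$ and $\|x_0-\bar x_0\|$ are sufficiently small, then $\|x_n-\bar x_n\|\to0$. In particular, $(x_n)$ does not converge.*

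*Proof.* Put $\rho=\gamma-1$. By (2.2), $g_2<0$ and $g_{2+r}=g_2(-\rho)^r$.

**Step 1: A periodic pseudometric.** Let $\omega=2\pi/N$, and put
$$P_l=\omega^{-1}e^{\mathrm i\omega l},\qquad d(l,l')=|P_l-P_{l'}|.$$
We claim that there is $\varepsilon>0$ such that, for large $N$, each pair $i\not\equiv j\pmod N$ admits a $1$-Lipschitz function $f$ with
$$|Gf(j)-Gf(i)|\ge d(i,j)+\varepsilon.\tag{3.5}$$

By symmetry, take $i=2$ and $j=2+k$, where $1\le k\le N/2$. Let $f_0(l)$ be the component of $P_l-P_0$ in the direction of $P_j-P_i$. Since $d\le2/\omega$,
$$Gf_0(j)-Gf_0(i)=d(i,j)\sum_rg_r\cos(\omega r)=d(i,j)+O(\omega).$$
The function $f=\max\{f_0,\frac12-d(\cdot,0)\}$ is $1$-Lipschitz. Write $f=f_0+f_1$, where $0\le f_1\le\frac12$. It suffices to bound $Gf_1(j)-Gf_1(i)$ below by a positive constant along every sequence with $N\to\infty$.

Passing to a subsequence, assume that $\cos(\omega k/2)\to s\in[0,1]$, and that $k$ is constant or tends to infinity. For fixed $l$, we have $d(l,0)\to|l|$ and $f_0(l)\to sl$. Hence $f_1(l)\to0$ for $l\ge1$, while
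$$f_1(-r)\to b_r:=\big(\tfrac12-(1-s)r\big)_+\qquad(r\ge0).$$
The sequence $(b_r)$ is nonincreasing, so
$$S:=\sum_{r\ge0}(-\rho)^rb_r\ge\frac{1-\rho}2.$$

By dominated convergence, $Gf_1(i)\to g_2S$. If $k$ is constant, then $Gf_1(j)\to g_{2+k}S$. If $k\to\infty$, then $f_0(j-r)\to\infty$ for each fixed $r$, so $Gf_1(j)\to0$. In both cases,
$$\lim\big(Gf_1(j)-Gf_1(i)\big)\ge(1-\rho)|g_2|S\ge\tfrac12(1-\rho)^2|g_2|.$$
This proves (3.5).

**Step 2: The contraction.** Fix such an $N$, and choose one function for each pair of residue classes, $M$ functions in all. These functions are $N$-periodic. As in Lemma 2.3, they define periodic sequences $\bar y_l,\bar m_l\in\mathbb R^M$ with
$$\|\bar y_i-\bar y_j\|_\infty\le\|\bar m_i-\bar m_j\|_\infty-\varepsilon\qquad(i\not\equiv j).$$

Define $T$ to equal $\bar y_i$ on the sup-norm ball of radius $\varepsilon/4$ about $\bar m_i$. There are finitely many balls, so $T$ has Lipschitz constant $c<1$ on their union. Extend it coordinatewise with the same constant. Its Lipschitz constant in $\ell_p^M$ is at most $cM^{1/p}$, which is less than one for large $p$.

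The sequence $\bar x_n=\gamma\sum_{r\ge1}(1-\gamma)^{r-1}\bar y_{n-r}$ solves (1.2). It is periodic, and it is nonconstant because $\bar m_0\ne\bar m_1$.

**Step 3: Attraction.** Replace the value of $T$ in (1.3) by $\bar y_n$. Then $e_n=x_n-\bar x_n$ satisfies
$$e_{n+1}=-\rho e_n+\lambda_n\big(Q(x_n)-x_n\big).$$
If $e_0$ and $\sup_n\lambda_n$ are small, then $e_n$ stays uniformly small and tends to zero. The midpoints consequently remain in the prescribed balls. By uniqueness of the implicit step, this sequence is the actual orbit of (1.3). The choice $\lambda_n=0$ gives attraction for (1.2). $\square$

## 4. Applications

Write $C(g)=\sqrt{2\mu^3/(\pi v)}$. Suprema in this section have the same range as in the definition of $R_n$.

### 4.1. The implicit midpoint rule

**Corollary 4.1.** *Let $0<\gamma\le1$ and $p_i=(1-\gamma/2)(1-\gamma)^i$. Then (1.2) satisfies*
$$\lim_{n\to\infty}\sqrt n\,\sup\|x_n-Tx_n\|=\Big[\pi\Big(2h-h^3\sum_{i,j\ge0}(p_i+p_j-1)_+\Big)\Big]^{-1/2}.$$
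*The unique minimum is $1/(2\sqrt\pi)$, attained at $\gamma=1$.*

*Proof.* For (2.2), we have $\mathbb P(\xi>i)=p_i$, $\mu=1/h$, and $\mathbb E\xi^2=2\mu^2$. By (2.3), the displayed constant is $C(g)$. It remains to pass from $m_n$ to $x_n$.

By (1.4), $x_n-m_n=\frac h2(m_n-Tm_n)$. Therefore
$$\|x_n-Tx_n\|\ge\|x_n-Tm_n\|-\|x_n-m_n\|=\|m_n-Tm_n\|.$$

Conversely, $x_n=\sum_{r\ge1}w_ry_{n-r}$ with $w_r=\gamma(1-\gamma)^{r-1}$. For $r\le\sqrt n$, (1.4) gives
$$\|y_{n-r}-Tx_n\|\le\|m_{n-r}-x_n\|\le\big(r-\tfrac12\big)h\max_{n-\sqrt n\le l<n}R_l.$$
The remaining weights have total mass $o(n^{-1/2})$, and $h\sum_rw_r(r-\frac12)=1$. This proves the limit.

Finally, the constant is at least $(2\pi h)^{-1/2}$, where $h\le2$. At $\gamma=1$ the double sum vanishes. $\square$

Regard a scheme as a discretization of the flow with step size $1/\mu$. For $Tx=(1-\lambda)x$, it has second-order accuracy when
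$$\sum_rg_re^{\lambda r/\mu}=\frac1{1-\lambda}+O(\lambda^3),$$
that is, when $\sum_rr^2g_r=2\mu^2$.

**Corollary 4.2.** *Every second-order scheme covered by Theorem 3.1 satisfies $C(g)\ge1/(2\sqrt\pi)$. Equality holds only for the implicit midpoint rule with $\gamma=1$.*

*Proof.* Here $\operatorname{Var}\xi=\mu^2$, so $v\le4\mu^2$ and $C(g)^2\ge\mu/(2\pi)$. Since $\xi$ is a nonnegative integer, $2\mu^2=\mathbb E\xi^2\ge\mu$. Thus $\mu\ge1/2$, as in Lenferink's step-size bound [14]. Equality forces $\xi\in\{0,1\}$ and $g_0=g_1=1/2$. $\square$

### 4.2. The Krasnoselskii–Mann iteration

**Corollary 4.3.** *For every $\alpha\in(0,1)$, the iteration (1.1) satisfies*
$$\lim_{n\to\infty}\sqrt n\,\sup\|x_n-Tx_n\|=\frac1{\sqrt{\pi\Phi(\alpha)}},$$
*where*
$$\Phi(\alpha)=\alpha(1-\alpha)(2-\alpha)-\alpha^3\sum_{i,j\ge1}\big((1-\alpha)^i+(1-\alpha)^j-1\big)_+.$$
*The sum vanishes for $\alpha\ge1/2$. The limit has its unique minimum $\sqrt{8/(3\pi)}$ at $\alpha=1/2$.*

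*Proof.* We have $\mathbb P(\xi>i)=(1-\alpha)^i$, $\mu=1/\alpha$, and $\mathbb E\xi^2=(2-\alpha)/\alpha^2$. In (2.3), the terms with $i=0$ or $j=0$ sum to $2/\alpha-1$. Hence $v/(2\mu^3)=\Phi(\alpha)$.

On $[1/2,1)$, the function $\Phi(\alpha)=\alpha(1-\alpha)(2-\alpha)$ decreases strictly from $3/8$. For $\alpha<1/2$, retaining only the term $i=j=1$ gives
$$\Phi(\alpha)\le2\alpha-3\alpha^2+2\alpha^4.$$
This polynomial has derivative $2(1+\alpha)(1-2\alpha)^2$ and equals $3/8$ at $1/2$. Thus $\Phi(\alpha)<3/8$ for $\alpha<1/2$. $\square$

Theorem 3.3 also determines how much inertia can be added to (1.1).

**Corollary 4.4.** *Let $\alpha,\theta\in(0,1)$. The iteration*
$$x_{n+1}=(1-\alpha)x_n+\alpha Tx_n+\theta(x_n-x_{n-1})$$
*has bounded orbits with vanishing residuals, for every nonexpansive self-mapping of a Banach space that has a fixed point, if and only if $\alpha\le(1-\sqrt\theta)^2$.*

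*Proof.* This is the scheme with generating function
$$\sum_rg_rz^r=\frac{\alpha z}{1-(1+\theta-\alpha)z+\theta z^2}$$
and $\mu=(1-\theta)/\alpha$. Any two initial iterates can be produced by a choice of $y_{-1}$ and $y_{-2}$.

The roots of $t^2-(1+\theta-\alpha)t+\theta$ lie in the open unit disc. If they are real, both are positive and $g_r>0$ for all $r\ge1$. If they are not real, the weights change sign. They are real exactly when $\alpha\le(1-\sqrt\theta)^2$. Now apply Theorem 3.3. $\square$

### 4.3. Accretive mappings

The mapping $I-T$ is accretive. For $\operatorname{diam}K\le1$, the flow it generates is known to satisfy $\|m'(t)\|\le1/\sqrt{\pi t}$ [7]. We obtain the exact asymptotic constant.

**Corollary 4.5.** *The solutions of $m'+(I-T)m=0$ in $K$ satisfy*
$$\lim_{t\to\infty}\sqrt t\,\sup\|m'(t)\|=\frac{\sqrt6}{\pi^{3/2}}.$$

*Proof.* For the standard exponential distribution, $\mu=1$ and
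$$v=\int_0^1\Big(\log\frac s{1-s}\Big)^2ds=\frac{\pi^2}3.$$
Apply Theorem 3.1. $\square$

## 5. Numerical examples

**Example 5.1.** Table 1 evaluates the formulas of Section 4.

*Table 1: Exact asymptotic constants for the worst-case residual.*

| Method | Exact constant | Value | Earlier upper bound |
|---|---|---|---|
| (1.1), $\alpha=3/4$ | $\sqrt{64/(15\pi)}$ | 1.165 | 1.303 |
| (1.1), $\alpha=1/2$ | $\sqrt{8/(3\pi)}$ | 0.921 | 1.128 |
| (1.2), $\gamma=1/2$ | $\sqrt{9/(10\pi)}$ | 0.535 | |
| (1.2), $\gamma=2/3$ | $\sqrt{3/(5\pi)}$ | 0.437 | |
| (1.2), $\gamma=1$ | $1/(2\sqrt\pi)$ | 0.282 | |
| Flow | $\sqrt{6/\pi^3}$ | 0.440 | 0.564 |

To guarantee the same small residual, the best iteration (1.1) needs asymptotically $32/3$ times as many steps as the best rule (1.2). This comparison counts an exact implicit solve as one step.

**Example 5.2.** The accuracy assumption in Corollary 4.2 is needed. For an integer $q\ge5$, consider the explicit scheme with
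$$g_1=1-\frac1q,\qquad g_2=g_q=\frac1{2q}.$$
Here $\mu=3/2$ and $v\ge2\operatorname{Var}\xi\ge q-9/2$, so $C(g)\to0$ as $q\to\infty$. Thus there is no fastest scheme when arbitrary memory is allowed and no accuracy condition is imposed.

**Conclusion 5.3.** Over the class of all Banach spaces, the implicit midpoint rule with constant step size works exactly for $h\le2$. Its asymptotic worst-case residual is smallest at this endpoint. For every larger step size, it can fail for a strict contraction of a finite-dimensional uniformly smooth space.

## Open question

In Theorem 3.4, the exponent $p$ depends on $\gamma$. For a fixed $p\in(1,\infty)$ with $p\ne2$, which step sizes make the residuals of (1.2) tend to zero for every nonexpansive self-mapping of $L^p$ that has a fixed point?
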